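\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{as}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp bounds for Markov policies in reach-avoid\\ semi-Markov decision processes\\ with time-varying obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study the finite horizon reach-avoid probability for non-explosive semi-Markov decision processes with a Borel state space, finite action sets and time-varying obstacles. Li and Guo stated that it is maximized by a deterministic Markov policy, which sees only the current state and the number of jumps. We show that Markov policies can in fact lose almost everything, and we determine what they achieve when the horizon $T$ is extended to $KT$. Let $p$ be the optimal probability for horizon $T$. First, one deterministic Markov policy attains $p-1/K$ from every initial state, and for integer $K$ this is best possible for such policies. Second, if the policy is chosen for a given initial state, the best guarantee is
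\[
p-\frac{1-p}{K}\ln\frac1{1-p}+O(K^{-9/8}\ln K),
\]
uniformly in $p$, for deterministic and randomized Markov policies alike. The worst loss is then asymptotic to $1/(eK)$.

\medskip
\noindent{\bf Key Words:} Semi-Markov decision processes; time-varying obstacles; reach-avoid probability; Markov policy; sharp bounds.

\section{Introduction}

In a reach-avoid problem, a controller tries to steer a random system into a target set before it meets an obstacle. For discrete-time Markov decision processes (MDPs), see \cite{AJ,CCL}, and see \cite{OBPY} for recent work on non-stationary policies. Li and Guo \cite{LG} posed the problem for semi-MDPs with a finite horizon $T$ and an obstacle set that changes at every jump. Their main result \cite[Theorems 3.1 and 4.1]{LG} says that one deterministic Markov policy $\{f_n:n\geq0\}$ is optimal from all initial states. Such a policy is attractive because it never measures time. That statement is false, however, and it leaves the question of how good these policies really are.

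Three lines of earlier work bear on this question. The first adds the remaining time or budget to the state and obtains optimal policies that depend on it \cite{HG,WL}; approximations of such policies are computed in \cite{HN}. The second shows that policies which cannot see this variable may be strictly worse \cite{BHKH,NSK,XM}. The third uses exponential utilities, for which Markov policies are optimal \cite{HM}. The work closest to ours is in this line: Marthe, Bounan, Garivier and Vernade \cite{MBGV} use Chernoff's bound to obtain deterministic Markov policies as proxies for a threshold probability. We do not know of an earlier sharp bound on the reach-avoid probability that Markov policies lose.

We compare a Markov policy at horizon $KT$ with the unrestricted optimum at horizon $T$. This kind of comparison comes from resource augmentation \cite{KP} and adaptivity gaps \cite{DGV}. Write $G(x,t,\pi)$ for the reach-avoid probability and $G^*(x,t)$ for its supremum over all policies. For a Borel state space and finite action sets, under the non-explosion assumption of \cite{LG}, we prove the following.
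\begin{enumerate}
\item For each $K\geq1$, some deterministic Markov policy $f$ satisfies
\[
G(x,KT,f)\geq G^*(x,T)-1/K\quad\text{for all }x.
\]
For integer $K$, the constant $1/K$ cannot be reduced, and we find the best guarantee of every positive slope in $G^*$. At $K=1$, even randomized Markov policies may succeed with probability near $0$ while $G^*$ is near $1$. See Theorem \ref{uniform}.

\item For a given initial state with $G^*(x,T)=p$, the loss can be reduced to $\ell(p)/K+O(K^{-9/8}\ln K)$, where $\ell(p):=-(1-p)\ln(1-p)$. The implied constant is absolute. See Theorem \ref{pointwise}(i), which is our main result.

\item The coefficient $\ell(p)$ is best possible for every $p\in(0,1)$, even for randomized Markov policies in finite models with a fixed obstacle. See Theorem \ref{pointwise}(ii).
\end{enumerate}
The inequality in the first item is a Lagrangian argument, and its variants with other slopes are of Chernoff type. For the second item we price time nonlinearly in the value and combine many such prices.

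Section \ref{s2} describes the model. Section \ref{s3} introduces the enlarged model and a family of equations with no time variable. The performance bounds are proved in Section \ref{s4}. Section \ref{s5} gives two flight examples that establish their sharpness.

\section{Description of the reach-avoid problem}\label{s2}

We use the model of \cite{LG},
\begin{equation}\label{model}
\{E,\ (B_n:n\geq0),\ C,\ (A(x)\subset A:x\in E),\ Q(\cdot,\cdot|x,a)\},
\end{equation}
with the following ingredients.

(1) The state space $E$ and the action space $A$ are Borel spaces.

(2) The target $C$ and the obstacles $B_n$ are Borel subsets of $E$, with $B_n\cap C=\emptyset$.

(3) Each $A(x)$ is finite and nonempty, and $\{(x,a):a\in A(x)\}$ is Borel.

(4) The stochastic kernel $Q(dy,du|x,a)$ on $E\times[0,\infty)$ gives the next state $y$ and the sojourn time $u$.

Let $\sigma_n$ be the $n$th decision epoch, with $\sigma_0=0$, and let $Z_n$ be the state at that epoch. A policy in $\Pi$ chooses each action, possibly at random, using all past states, actions and sojourn times. It belongs to the class $\Pi_{rm}$ of randomized Markov policies if the law of the $n$th action depends only on $n$ and $Z_n$. It belongs to the class $\Pi_d$ of deterministic Markov policies if that action is $f_n(Z_n)$ for a Borel map $f_n$. We write $P_x^\pi$ for the law of the process. Throughout, we impose \cite[Assumption 2.1]{LG}.

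\begin{as}\label{reg}
$P_x^\pi(\sigma_n\to\infty)=1$ for all $x\in E$ and $\pi\in\Pi$.
\end{as}

Put $\nu:=\inf\{n\geq0:Z_n\in B_n\cup C\}$ and, for $t\geq0$,
\[
G(x,t,\pi):=P_x^\pi(\nu<\infty,\ Z_\nu\in C,\ \sigma_\nu\leq t),\qquad
G^*(x,t):=\sup_{\pi\in\Pi}G(x,t,\pi).
\]
Arrival exactly at time $t$ counts as success. Both conventions occur in \cite{LG}, and the examples in Section \ref{s5} are valid under either.

By a \emph{finite model} we mean one with finitely many states, one absorbing target state, one fixed absorbing obstacle state, and finitely many possible sojourn times, all positive. A finite model satisfies Assumption \ref{reg}.

\section{The enlarged model and auxiliary equations}\label{s3}

As in \cite{LG}, we record the number of jumps in the state. Let
\[
S:=E\times\mathbb Z_+,\qquad \tilde B:=\bigcup_{k\geq0}B_k\times\{k\},\qquad
\tilde C:=C\times\mathbb Z_+,\qquad S_0:=S\setminus(\tilde B\cup\tilde C),
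\]
and $Y_n:=(Z_n,n)$. For $s=(x,k)$ and $a\in A(x)$, write
\[
\EE_s^a\,g(s',u):=\int g((y,k+1),u)\,Q(dy,du|x,a).
\]
Starting from $(x,k)$ means starting from $x$ with the obstacles shifted by $k$, so Assumption \ref{reg} applies from every $s\in S$. We identify a Borel decision function $f$ on $S$ with the policy $\{f(\cdot,n):n\geq0\}\in\Pi_d$.

By the Lusin--Novikov theorem \cite[Theorem 18.10]{Ke}, a Borel set with countable sections is a countable union of Borel graphs. Hence all maxima over $A(x)$ below are Borel and have Borel maximizers.

Set $V^{(0)}(s,t):=\one_{\tilde C}(s)\one_{\{t\geq0\}}$ for $t\in\mathbb R$. Define $V^{(N+1)}:=V^{(0)}$ outside $S_0$, and
\[
V^{(N+1)}(s,t):=\max_a\EE_s^aV^{(N)}(s',t-u),\qquad s\in S_0.
\]
These functions increase to a limit $V$, which vanishes for $t<0$. The next result is the usual remaining-time argument \cite{HG,WL}.

\begin{pro}\label{clock}
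We have $G^*(x,t)=V((x,0),t)$ for $t\geq0$. For each $T$, there is an optimal policy $\pi^*$ under which $V(Y_{n\wedge\nu},T-\sigma_{n\wedge\nu})$ is a martingale.
\end{pro}

\begin{proof}
Monotone convergence and the finiteness of $A(x)$ give $V(s,t)=\max_a\EE_s^aV(s',t-u)$ on $S_0$. Thus $V(Y_{n\wedge\nu},t-\sigma_{n\wedge\nu})$ is a bounded supermartingale under every policy. It is a martingale if a maximizer at $(Y_n,t-\sigma_n)$ is always used. By Assumption \ref{reg}, it eventually equals the indicator of success. Taking expectations proves both claims.
\end{proof}

Our Markov policies will come from equations without the variable $t$. A \emph{transfer function} is a Borel map $R:S\times[0,\infty)\times[0,1]\to[0,1]$ that is continuous and nondecreasing in its last argument. We omit the first argument when $R$ does not depend on it.

\begin{lem}\label{exist}
For each transfer function $R$, there is a least Borel function $W_R:S\to[0,1]$ that equals $1$ on $\tilde C$, equals $0$ on $\tilde B$, and satisfies
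\begin{equation}\label{aux}
W_R(s)=\max_a\EE_s^aR(s',u,W_R(s')),\qquad s\in S_0.
\end{equation}
The maximum is attained by some $f_R\in\Pi_d$. If $R\leq R'$, then $W_R\leq W_{R'}$.
\end{lem}

\begin{proof}
Iterate \eqref{aux} from $\one_{\tilde C}$. The iterates increase, and their limit solves \eqref{aux} by monotone convergence. By induction, they lie below every solution and are monotone in $R$.
\end{proof}

\begin{defn}
A \emph{$K$-schedule} is a continuous, strictly increasing function $d$ on $[0,\infty)$ such that $d(0)=0$, $d(K)\geq1$, and $\ln d$ is concave on $(0,\infty)$. Its transfer function is
\[
R_d(u,v):=\big(1-d(d^{-1}(1-v)+u)\big)_+ .
\]
\end{defn}

Thus a delay $u$ moves the failure probability $1-v$ along the curve $d$ for time $u$. The slope of $d$ acts as a price of time, which may depend on the value.

\begin{pro}\label{schedule}
Let $d$ be a $K$-schedule, and let $R\leq R_d$ be a transfer function. Then
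\[
G(x,K,f_R)\geq W_R(x,0)\quad\text{for all }x\in E.
\]
\end{pro}

\begin{proof}
Let $K':=d^{-1}(1)\leq K$. Define $H(v,t):=0$ for $t\leq0$, and
\[
H(v,t):=\Big(1-\frac{1-v}{d(t)}\Big)_+,\qquad 0<t\leq K'.
\]
This function is convex and nondecreasing in $v$, with $H(0,t)=0$ and $H(v,K')=v$. We claim that
\begin{equation}\label{H}
H(R_d(u,v),t)\leq H(v,t-u),\qquad t\leq K'.
\end{equation}
Write $1-v=d(r)$. If the left side is positive, then $r+u<t$ and the left side equals $1-d(r+u)/d(t)$. Log-concavity gives $d(r)d(t)\leq d(r+u)d(t-u)$, which proves \eqref{H}.

By \eqref{aux}, Jensen's inequality and \eqref{H},
\[
H(W_R(s),t)\leq\EE_s^{f_R(s)}H(W_R(s'),t-u),\qquad s\in S_0.
\]
So $H(W_R(Y_{n\wedge\nu}),K'-\sigma_{n\wedge\nu})$ is a $[0,1]$-valued submartingale under $f_R$, starting at $W_R(x,0)$. By Assumption \ref{reg}, it is eventually zero unless the process succeeds by time $K'$. Bounded convergence completes the proof.
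\end{proof}

\section{Analysis of Markov policies}\label{s4}

In the proofs of this section we rescale time so that $T=1$.

\subsection{One policy for all initial states}

For $K\geq1$ and $z>0$, put
\begin{equation}\label{dz}
d(t):=\frac{1-z^t}{1-z^K}\quad\big(d(t):=t/K\text{ if }z=1\big),\qquad c_K(z):=z^Kd(1).
\end{equation}
In particular, $c_K(1)=1/K$.

\begin{thm}\label{uniform}
Let $K\geq1$ and $z>0$.
\begin{description}
\item[(i)] Under Assumption \ref{reg}, for each $T>0$ there is $f\in\Pi_d$ such that
\[
G(x,KT,f)\geq z\,G^*(x,T)-c_K(z)\quad\text{for all }x\in E.
\]
\item[(ii)] Let $K$ be an integer and $c<c_K(z)$. There are a finite model and a horizon $T$ such that every $f\in\Pi_d$ has $G(x,KT,f)<zG^*(x,T)-c$ for some $x$.
\item[(iii)] For each $\epsilon>0$, there are a finite model, a state $x$ and a horizon $T$ such that $G^*(x,T)>1-\epsilon$ and $G(x,T,\pi)<\epsilon$ for all $\pi\in\Pi_{rm}$.
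\end{description}
\end{thm}

\begin{proof}
We prove (i) here. Parts (ii) and (iii) are proved in Proposition \ref{ex1}.

The function $d$ in \eqref{dz} is a $K$-schedule, since for $z\neq1$ we have $(\ln d)''(t)=-z^t(\ln z)^2/(1-z^t)^2$. It also satisfies $d(r+u)=d(u)+z^ud(r)$. Hence the increasing affine maps
\[
\varphi_u(v):=1-d(u)-z^u(1-v),\qquad u\geq0,
\]
satisfy $\varphi_u\circ\varphi_t=\varphi_{u+t}$ and $R_d(u,v)=(\varphi_u(v))_+$. Moreover, $\varphi_u(1)\leq1$, $\varphi_u(0)=1-d(K+u)\leq0$, and $\varphi_1(v)=zv-c_K(z)$.

Let $W:=W_{R_d}$. We show by induction that $\varphi_t(V^{(N)}(s,t))\leq W(s)$ for all $s$ and all $t\geq0$. This is clear if $N=0$ or $s\notin S_0$. For $s\in S_0$,
\[
\varphi_t(V^{(N+1)}(s,t))=\max_a\EE_s^a\,\varphi_t(V^{(N)}(s',t-u)).
\]
If $u\leq t$, write $\varphi_t=\varphi_u\circ\varphi_{t-u}$ to see that the integrand is at most $\varphi_u(W(s'))$. If $u>t$, it equals $\varphi_t(0)\leq0$. In both cases it is at most $R_d(u,W(s'))$, so \eqref{aux} completes the induction.

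Letting $N\to\infty$ gives $W(x,0)\geq\varphi_1(G^*(x,1))$. Proposition \ref{schedule} now gives (i).
\end{proof}

\begin{rem}
Part (iii) contradicts Proposition 2.2, the identity (3.16) in Theorem 3.1, and Theorem 4.1(iii) of \cite{LG}. The reduction to Markov policies there matches the law of the state and action at each epoch, but not their joint law with $\sigma_n$. Also, the maximizer in the proof of Theorem 4.1 there is selected at the single time $T$, whereas the comparison argument needs it at all $t\leq T$.
\end{rem}

\subsection{The sharp bound for a given initial state}

Recall that $\ell(v)=-(1-v)\ln(1-v)$, with $\ell(1)=0$. This function is concave and nonnegative on $[0,1]$, and its maximum is $1/e$. By concavity, its increments are extreme at the ends of the interval, and so
\begin{equation}\label{mod}
|\ell(v)-\ell(v')|\leq a\ln(1/a)\quad\text{if }|v-v'|\leq a\leq1/e.
\end{equation}
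For $p\in(0,1)$, the best guarantee for Markov policies is
\[
\Gamma_K(p):=\inf\ \sup_{\pi\in\Pi_{rm}}G(x,KT,\pi).
\]
The infimum is over all models \eqref{model} satisfying Assumption \ref{reg}, all states $x$ and all horizons $T>0$ with $G^*(x,T)\geq p$.

\begin{thm}\label{pointwise}
There is an absolute constant $c_0$ such that the following hold for all real $K\geq2$.
\begin{description}
\item[(i)] Under Assumption \ref{reg}, let $x\in E$, $T>0$ and $p=G^*(x,T)$. There is $f\in\Pi_d$, which may depend on $x$, such that
\[
G(x,KT,f)\geq p-\frac{\ell(p)}K-\frac{c_0\ln K}{K^{9/8}}.
\]
\item[(ii)] For all $p\in(0,1)$ and $\epsilon>0$, there are a finite model, a state $x$ and a horizon $T$ such that $G^*(x,T)\geq p$ and, for all $\pi\in\Pi_{rm}$,
\[
G(x,KT,\pi)\leq1-(1-p)^{K/(K+1)}+\epsilon\leq p-\frac{\ell(p)}{K+1}+\epsilon.
\]
\item[(iii)] Uniformly in $p\in(0,1)$,
\[
\Gamma_K(p)=p-\frac{\ell(p)}K+O\Big(\frac{\ln K}{K^{9/8}}\Big).
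\]
In particular, $K\sup_p\,(p-\Gamma_K(p))\to1/e$ as $K\to\infty$.
\end{description}
\end{thm}

For (i), we try a family of schedules, each of which makes time cheap near one value. If one of them certifies the value $p$, we are done. Otherwise the optimal policy rarely visits a state where any of them gains much. At all remaining states we can then use the cheap prices simultaneously.

By enlarging $c_0$, we may assume that $K$ exceeds any given absolute constant. Set
\[
m:=\lfloor K^{1/8}\rfloor,\qquad \Theta:=\frac mK,\qquad \rho:=m^{-4},\qquad
\varepsilon:=2m^{-2},\qquad \delta:=\frac{\ln m}m .
\]
Note that $\Theta\leq m^{-7}\leq\rho$. Define $d_0(t):=(m^{t/K}-1)/(m-1)$. For $1\leq j\leq m-2$, define
\[
\beta_j:=\frac jm,\qquad \gamma_j:=\frac{\ln(1/\beta_j)}{K-K/m},\qquad
d_j(t):=\begin{cases}\Theta t,&t\leq\beta_j/\Theta,\\
\beta_je^{\gamma_j(t-\beta_j/\Theta)},&t\geq\beta_j/\Theta.\end{cases}
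\]
All of these are $K$-schedules. Indeed, $d_0$ has the form \eqref{dz}. For $j\geq1$, we have $d_j(K)\geq1$ because $\beta_j/\Theta\leq K/m$, and $\ln d_j$ is concave because $\gamma_j\leq2(\ln m)/K\leq\Theta/\beta_j$.

Each $d_j$ has slope at most $\Theta$ wherever $d_j\leq1$. Therefore the transfer functions
\[
R_*(u,v):=(v-\Theta u)_+\one_{\{u\leq1\}},\qquad R_j(u,v):=R_{d_j}(u,v)\one_{\{u\leq1\}}
\]
satisfy $R_*(u,v)\leq R_j(u,v)\leq v$. The policy is obtained as follows, where each value function is the limit of the iteration in Lemma \ref{exist}.

\begin{alg}\label{construct}
Let $s_0:=(x,0)$ and $p:=G^*(x,1)$.

(1) Let $J:=W_{R_*}$ and $W_j:=W_{R_j}$ for $0\leq j\leq m-2$. Then $J\leq W_j$.

(2) If $W_j(s_0)\geq p$ for some $j$, return $f_{R_j}$.

(3) Otherwise, let $D:=\{s:\max_jW_j(s)>J(s)+\rho\}$ and
\[
\theta(s):=\begin{cases}\Theta,&s\in D,\\ (\ell(J(s))+10\delta)/K,&s\notin D.\end{cases}
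\]

(4) Let $R(s',u,v):=(v-\theta(s')u)_+\one_{\{u\leq1\}}$ and $U:=W_R$. Return $f:=f_R$.
\end{alg}

Since $\theta\leq\Theta$, we have $U\geq J$. The first lemma constructs a supersolution close to $J$ for the slightly smaller price
\[
\theta^-:=\theta-\frac\delta K\one_{S\setminus D}.
\]

\begin{lem}\label{glue}
There is a Borel function $\Phi$ on $S$ such that $J\leq\Phi\leq J+3\varepsilon$ and, for all $s\in S_0$ and all admissible $a$,
\begin{equation}\label{super}
\Phi(s)\geq\EE_s^a\big[(\Phi(s')-\theta^-(s')u)_+\one_{\{u\leq1\}}\big].
\end{equation}
\end{lem}

\begin{proof}
For $0\leq j\leq m-2$, let $v_j:=1-(j+2)/m$ and
\[
L_j(v):=v+\varepsilon(1-v^2)+\varepsilon(v-v_j)^2.
\]
Each $L_j$ is affine with slope in $[0,1]$, and $v\leq L_j(v)\leq v+2\varepsilon$ on $[0,1]$. Put
\[
\Phi:=\min\big\{J+3\varepsilon,\ \min_jL_j(W_j)\big\}.
\]
Then $J\leq\Phi\leq J+3\varepsilon$. Since the $L_j$ are affine and nondecreasing, \eqref{aux} gives $\Phi(s)\geq\EE_s^aF(s',u)$, where
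\[
F(s',u):=\min\big\{R_*(u,J(s'))+3\varepsilon,\ \min_jL_j(r_j)\big\},\qquad r_j:=R_j(u,W_j(s')).
\]
As $F\geq0$, it suffices to prove that
\begin{equation}\label{F}
F(s',u)\geq\Phi(s')-\theta^-(s')u\quad\text{for }u\leq1.
\end{equation}
Each term of $F(s',u)$ is at least the corresponding term of $\Phi(s')$ minus $\Theta u$. This proves \eqref{F} for $s'\in D$.

Now let $s'\notin D$, and write $v:=J(s')$. All the numbers $r_i$ and $W_i(s')$ lie within $\rho$ of $v$. The first term of $F$ is at least $v-\rho+3\varepsilon$, and the others are at most $v+\rho+2\varepsilon$. Since $\varepsilon\geq2\rho$, we have $F(s',u)=L_j(r_j)$ for some $j$.

For this $j$ and every $i$, it follows that $L_j(v)\leq L_i(v)+2\rho$, that is,
\[
(v-v_j)^2\leq(v-v_i)^2+m^{-2}.
\]
Taking $i=j+1$ gives $1-v\leq(j+3)/m$, which also holds trivially when $j=m-2$. If $j\geq1$, taking $i=j-1$ gives $1-v\geq(j+1)/m$. Therefore
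\[
[1-W_j(s'),\,1-r_j]\subset[j/m,\,(j+4)/m].
\]
We bound the slope of $d_j$ while its value lies in this interval. For $j=0$, the slope multiplied by $K$ is at most $(4/m+1/(m-1))\ln m\leq6\delta$. For $j\geq1$, we have $|(1-\beta_j)-v|\leq3/m$. By \eqref{mod}, the slope multiplied by $K$ is then at most
\[
K\gamma_j\frac{j+4}m\leq\frac{\ell(1-\beta_j)+4\delta}{1-1/m}
\leq\frac{\ell(v)+7\delta}{1-1/m}\leq\ell(v)+9\delta.
\]
In both cases the slope is at most $\theta^-(s')$, so $r_j\geq W_j(s')-\theta^-(s')u$. Consequently
\[
F(s',u)=L_j(r_j)\geq L_j(W_j(s'))-\theta^-(s')u,
\]
which proves \eqref{F}.
\end{proof}

\begin{lem}\label{fast}
The policy $f$ in Step (4) satisfies $G(x,K,f)\geq U(s_0)-\delta/K$.
\end{lem}

\begin{proof}
Call a transition $(s',u)$ \emph{good} if $u\leq1$ and $U(s')>\theta(s')u$. No transition into $\tilde B$ is good. Start from any $s\in S_0$ and use $f$. For the purpose of the analysis, stop on entering $\tilde C$ or at the first transition that is not good.

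Let $\sum'$ denote summation over the good transitions made up to that point, and put $\zeta:=\sum'u$. Let $\Omega_C$ be the event that $\tilde C$ is reached by good transitions only. Write $P_s$ and $\EE_s$ for probability and expectation. By \eqref{aux} and \eqref{super},
\[
U(s)=\EE_s^{f(s)}[(U(s')-\theta(s')u)\one_{\rm good}],\qquad
\Phi(s)\geq\EE_s^{f(s)}[(\Phi(s')-\theta^-(s')u)\one_{\rm good}].
\]
Iterating the equality and using $0\leq U\leq1$ gives $\EE_s\sum'\theta(s')u\leq1$. Since $\theta\geq10\delta/K$, it follows that $\zeta<\infty$ almost surely. By Assumption \ref{reg}, we stop after finitely many transitions. Passing to the limit in both relations gives
\begin{equation}\label{repr}
U(s)=P_s(\Omega_C)-\EE_s{\sum}'\theta(s')u,\qquad
\Phi(s)\geq P_s(\Omega_C)-\EE_s{\sum}'\theta^-(s')u.
\end{equation}
Subtracting, we obtain
\[
\frac\delta K\,\EE_s{\sum}'u\one_{\{s'\notin D\}}\leq\Phi(s)-U(s)\leq3\varepsilon.
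\]
Also $\EE_s\sum'u\one_{\{s'\in D\}}\leq1/\Theta$. Hence, for every $s\in S_0$,
\[
\EE_s\zeta\leq\frac{3\varepsilon K}\delta+\frac Km\leq\frac{7K}m.
\]

From any state, the accumulated time therefore exceeds $14K/m$ with probability at most $1/2$. When it first does so, it is at most $14K/m+1\leq15K/m$. The strong Markov property gives $P_s(\zeta>K)\leq2^{-\lfloor m/15\rfloor}$. This is at most $\delta/K$ for large $K$, because $K<(m+1)^8$. Finally, by \eqref{repr},
\[
G(x,K,f)\geq P_{s_0}(\Omega_C)-P_{s_0}(\zeta>K)\geq U(s_0)-\delta/K.
\]
Here $s_0\in S_0$, since otherwise the algorithm stops in Step (2).
\end{proof}

\begin{lem}\label{value}
If $W_j(s_0)<p$ for all $j$, then $U(s_0)\geq p-(\ell(p)+12\delta)/K$.
\end{lem}

\begin{proof}
Let $W$ be $J$ or one of the $W_j$. For $s\in S_0$, $t\in[0,1]$ and any admissible $a$, equation \eqref{aux} and $R_j\geq R_*$ give
\begin{equation}\label{lin}
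W(s)+\Theta t\geq\EE_s^a\big[(W(s')+\Theta(t-u))\one_{\{u\leq t\}}\big].
\end{equation}
With $W=J$, induction on the iterates $V^{(N)}$ yields
\begin{equation}\label{VJ}
V(s,t)\leq J(s)+\Theta t,\qquad s\in S,\ t\in[0,1].
\end{equation}

Run the optimal policy $\pi^*$ of Proposition \ref{clock} from $s_0$. Put $t_n:=1-\sigma_n$ and $\kappa:=\nu\wedge\inf\{n:t_n<0\}$. For $n\leq\kappa$, define
\[
M_n:=V(Y_n,t_n),\qquad X^j_n:=(W_j(Y_n)+\Theta t_n)\one_{\{t_n\geq0\}}-M_n,
\]
and keep these processes constant after $\kappa$. Then $M$ is a bounded martingale with $M_0=p$. By \eqref{lin} and \eqref{VJ}, each $X^j$ is a nonnegative supermartingale. The hypothesis gives $X_0^j\leq\Theta$.

Let $\Omega_0$ be the event that $X_n^j\leq\rho$ for all $j$ and $n$. The maximal inequality gives
\begin{equation}\label{rare}
P_x^{\pi^*}(\Omega_0^c)\leq m\Theta/\rho\leq m^{-2}.
\end{equation}
On $\Omega_0$, let $n\leq\kappa$ with $t_n\geq0$. By \eqref{VJ}, $W_j(Y_n)-J(Y_n)\leq X_n^j\leq\rho$ for all $j$, so $Y_n\notin D$. Moreover,
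\[
M_n-\Theta\leq J(Y_n)\leq W_0(Y_n)\leq M_n+\rho.
\]
Together with \eqref{mod}, this shows that
\begin{equation}\label{price}
\theta(Y_n)\leq(\ell(M_n)+11\delta)/K.
\end{equation}

For $s\in S_0$, $t\in[0,1]$ and any admissible $a$, we have $U(s)\geq\EE_s^a[(U(s')-\theta(s')u)\one_{\{u\leq t\}}]$. Iterating under $\pi^*$ up to the almost surely finite time $\kappa$ gives
\[
U(s_0)\geq p-\EE\,\Xi,\qquad
\Xi:=\sum_{n=1}^\kappa\theta(Y_n)(\sigma_n-\sigma_{n-1})\one_{\{\sigma_n\leq1\}}\leq\Theta.
\]
For $r\in[0,1]$, let $n(r):=\min\{n:\sigma_n>r\}$, which is a finite stopping time. By \eqref{price} and $\ell\geq0$, on $\Omega_0$ we have
\[
K\,\Xi\leq\int_0^1\ell(M_{n(r)})\,dr+11\delta.
\]
Optional stopping and concavity give $\EE\,\ell(M_{n(r)})\leq\ell(p)$. Using \eqref{rare}, we conclude that
\[
\EE\,\Xi\leq\frac{\ell(p)+11\delta}K+\frac\Theta{m^2}\leq\frac{\ell(p)+12\delta}K.\qedhere
\]
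\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise}]
If Algorithm \ref{construct} stops in Step (2), then $G(x,K,f_{R_j})\geq p$ by Proposition \ref{schedule}. Otherwise, Lemmas \ref{fast} and \ref{value} give
\[
G(x,K,f)\geq p-(\ell(p)+13\delta)/K.
\]
Since $\delta=O(K^{-1/8}\ln K)$, this proves (i). Part (ii) is proved in Proposition \ref{ex2}. The function $p-\ell(p)/K$ is increasing because $\ell'\leq1$, so (i) and (ii) imply (iii).
\end{proof}

\section{Plane flight examples}\label{s5}

We first arrange that the jump number carries no extra information. This padding device is also used in \cite{KMST}, where recursively built acyclic MDPs defeat Markov strategies for B\"uchi objectives.

\begin{lem}\label{pad}
Consider a finite model with no cycles apart from the two absorbing states. Call a non-absorbing state with no incoming transition an entry. One can insert states with a single action, without changing $G^*$ at the entries, so that the following holds from every entry. Each $f\in\Pi_d$ acts as one fixed decision function on the original states, the same for all entries, and each $\pi\in\Pi_{rm}$ acts as a mixture of such functions.
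\end{lem}

\begin{proof}
Give the non-absorbing states integer ranks that increase along transitions, with rank $0$ for the entries. Replace a transition of duration $u$ from rank $i$ to rank $i'$ by $i'-i$ steps of duration $u/(i'-i)$ through new states. The new states offer no choice, so $G^*$ is unchanged. An original non-absorbing state can now be visited only at the epoch equal to its rank. The random actions of a policy in $\Pi_{rm}$ can therefore be drawn in advance, one for each state.
\end{proof}

Both examples are understood to be padded in this way. The first uses the classical doubling strategy from gambling.

\begin{exm}\label{legs}
Fix integers $K,r\geq1$ and numbers $z>0$ and $\alpha\in(0,1)$. With $d$ as in \eqref{dz}, let $h_j:=1-d(K-j)$ for $0\leq j\leq K$. Then $h_0=0$, $h_K=1$ and $h_j=zh_{j+1}-c_K(z)$.

A route has waypoints $y_0,\dots,y_K$. For each $j<K$, an entry $e_j$ leads to $y_j$. At $y_j$ the pilot may land, reaching the target with probability $h_j$ and the obstacle otherwise. If $j<K$, the pilot may instead enter the leg to $y_{j+1}$. Each of these transitions takes time $1/4$.

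A leg consists of $r$ consecutive states, each with two actions that both lead to the next state of the route. At the $i$th state, the steady action takes time $2^i+1$. The other action is a gamble. With probability $\alpha$ it is won and takes time $1$; otherwise it takes time $2^{i+1}+1$. Let $\Lambda:=\sum_{i=1}^r(2^i+1)$ and $T:=\Lambda-1$.
\end{exm}

\begin{pro}\label{ex1}
For suitable $\alpha$ and $r$, Example \ref{legs} satisfies Theorem \ref{uniform}(ii). With $K=1$ and suitable $\alpha$ and $r$, it satisfies Theorem \ref{uniform}(iii).
\end{pro}

\begin{proof}
Compared with the steady action, the $i$th gamble changes the flight time by $\pm2^i$. From $e_j$, fly one leg, gamble until the first win, then fly steadily and land. If a win occurs, the leg takes time $\Lambda-2$, and the whole flight takes less than $T$. Hence
\[
G^*(e_j,T)\geq h_{j+1}-(1-\alpha)^r.
\]

Now fix a decision function $f$. If it lands at some $y_j$ with $j<K$, then $G(e_j,KT,f)\leq h_j$. Otherwise it flies all $K$ legs from $e_0$. A leg takes time at least $\Lambda$ if it contains no gamble, or if its last gamble is lost, since $2^i>\sum_{1\leq i'<i}2^{i'}$. As $K\Lambda>KT$, we get $G(e_0,KT,f)\leq K\alpha=h_0+K\alpha$.

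In either case, some $j<K$ satisfies
\[
G(e_j,KT,f)\leq zG^*(e_j,T)-c_K(z)+K\alpha+z(1-\alpha)^r.
\]
Take $\alpha$ small and then $r$ large to obtain (ii). For $K=1$, every decision function has $G(e_0,T,f)\leq\alpha$, whereas $G^*(e_0,T)\geq1-(1-\alpha)^r$. Lemma \ref{pad} then gives (iii).
\end{proof}

In the second example, a pilot with memory can descend through many flight levels, try to land once, and climb back to an alternate airport. We will see that a Markov policy can almost never do both in time.

\begin{exm}\label{levels}
Fix a real $K\geq1$, integers $L,M\geq2$ and numbers $b,\eta\in(0,1)$. Put $T:=1+\eta$ and $q:=1-(1-b)^{KT}$.

The states, apart from the target and the obstacle, are an entry $o$ and the words of lengths $1,\dots,L$ over $\{1,\dots,M\}$ in which only the last letter may equal $M$. If the last letter of $w$ is less than $M$, let $w^+$ be the word obtained by increasing that letter by one. From $o$, the plane moves to a uniformly chosen word of length one. At $w=vc$, with last letter $c$, the actions are as follows.
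\begin{description}
\item[Down] is allowed when $c<M$. If $|w|<L$, a uniformly chosen letter is appended to $w$. If $|w|=L$, the plane makes an \emph{attempt}, which takes time $1$. It reaches the target with probability $b$ and moves to $w^+$ otherwise.
\item[Up] is always allowed. If $v$ is nonempty, the plane moves to $v^+$. If $v$ is empty, the plane \emph{diverts}. It reaches the target with probability $q$ and the obstacle otherwise.
\end{description}
Every transition other than an attempt takes time $\eta/(3L)$. Transitions between words increase the lexicographic order, so Lemma \ref{pad} applies.
\end{exm}

\begin{pro}\label{ex2}
In Example \ref{levels}, let $k:=\lceil12KT/\eta\rceil$. Then
\begin{equation}\label{bounds}
G^*(o,T)\geq1-(1-b)^{KT+1}-\frac LM,\qquad
\sup_{\pi\in\Pi_{rm}}G(o,KT,\pi)\leq q+\frac{2\cdot4^k}L.
\end{equation}
Consequently, Theorem \ref{pointwise}(ii) holds.
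\end{pro}

\begin{proof}
Go down until one attempt has been made, and after a failure go up until the plane diverts. This is possible unless one of the $L$ random letters equals $M$. It takes time at most $1+2\eta/3<T$. Since $b+(1-b)q=1-(1-b)^{KT+1}$, the first bound follows.

For the second bound, Lemma \ref{pad} lets us fix a decision function $f$. For each word $v$ over $\{1,\dots,M-1\}$ of length less than $L$, including the empty word, draw in advance the letter $c(v)$ that would be appended to it. These letters are independent, and they are independent of the outcomes of the attempts and of the diversion.

Let $\xi(v)$ be the least $i\geq0$ such that $f$ chooses Up at the word formed by $v$ and the letter $c(v)+i$. It exists because Up is forced at the letter $M$. The map $c\mapsto c+i$ sends the starting letters with $\xi(v)=i$ injectively to those with $\xi(v)=0$. Thus
\begin{equation}\label{mode}
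P(\xi(v)=i)\leq P(\xi(v)=0)\quad\text{for all }i\geq0.
\end{equation}

Let $\mathcal T_0$ consist of the empty word. For $0\leq i<L$, define
\[
\mathcal T_{i+1}:=\{vc:\ v\in\mathcal T_i,\ c(v)\leq c<c(v)+\xi(v)\},
\]
and put $N_i:=|\mathcal T_i|$. For $i\geq1$, the set $\mathcal T_i$ consists of the words of length $i$ at which Down is taken if all attempts fail. The plane traverses this tree in depth-first order and diverts only afterwards.

Condition on all the letters. If $N_L=0$, no attempt is made, so the success probability is at most $q$. If $\sum_{i=1}^LN_i>kL/4$, the traversal takes longer than $k\eta/12\geq KT$. Success by time $KT$ must then come from one of the first $\lfloor KT\rfloor$ attempts, which again has probability at most $q$. It remains to bound the probability of
\[
\Omega_1:=\Big\{N_L\geq1,\ \sum_{i=1}^LN_i\leq kL/4\Big\}.
\]

Let $I$ be the number of $i\in\{0,\dots,L-1\}$ with $1\leq N_i\leq k$ and $N_{i+1}\leq k$. On $\Omega_1$, all the $N_i$ are positive and at most $L/4$ of them exceed $k$. Hence $I\geq L/2$ on $\Omega_1$.

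Given $\mathcal T_i$, the variables $\xi(v)$, $v\in\mathcal T_i$, are independent and retain their unconditional laws. If $N_i\leq k$, their vector has at most $\binom{2k}k\leq4^k$ possible values with sum at most $k$. By \eqref{mode}, none of these is more likely than the zero vector. Therefore
\[
P(N_{i+1}\leq k\mid\mathcal T_i)\leq4^kP(N_{i+1}=0\mid\mathcal T_i)\quad\text{on }\{1\leq N_i\leq k\}.
\]
The tree dies out at most once, so
\[
\EE I\leq4^k\sum_{i=0}^{L-1}P(N_i\geq1,\ N_{i+1}=0)\leq4^k.
\]
Markov's inequality gives $P(\Omega_1)\leq2\cdot4^k/L$, which proves \eqref{bounds}.

Finally, given $p\in(0,1)$, take $p'\in(p,1)$ and choose $b$ so that $1-(1-b)^{KT+1}=p'$. Then
\[
q=1-(1-p')^{KT/(KT+1)}.
\]
Choose $p'$ close to $p$ and $\eta$ small, then $L$ large, and then $M\geq L/(p'-p)$. This gives $G^*(o,T)\geq p$ and the first inequality of Theorem \ref{pointwise}(ii). The second follows from $(1-p)^{-1/(K+1)}\geq1-\ln(1-p)/(K+1)$.
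\end{proof}

\begin{rem}
Three points are not settled here. For non-integer $K$, Theorem \ref{uniform} places the worst loss of a single deterministic Markov policy between $1/\lceil K\rceil$ and $1/K$. For a single randomized Markov policy serving all initial states, our results place it between $1/(e(K+1))$ and $1/K$. We also do not claim that the error term in Theorem \ref{pointwise} has the best order.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{AJ} D. \'Avila and M. Junca, On reachability of Markov chains: a long-run average approach, \emph{IEEE Trans. Automat. Control} 67 (2022).
\bibitem{BHKH} C. Baier, H. Hermanns, J.-P. Katoen and B. Haverkort, Efficient computation of time-bounded reachability probabilities in uniform continuous-time Markov decision processes, \emph{Theoret. Comput. Sci.} 345 (2005), 2--26.
\bibitem{CCL} D. Chatterjee, E. Cinquemani and J. Lygeros, Maximizing the probability of attaining a target prior to extinction, \emph{Nonlinear Anal. Hybrid Syst.} 5 (2011), 367--381.
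\bibitem{DGV} B. C. Dean, M. X. Goemans and J. Vondr\'ak, Approximating the stochastic knapsack problem: the benefit of adaptivity, \emph{Math. Oper. Res.} 33 (2008), 945--964.
\bibitem{HM} R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, \emph{Management Sci.} 18 (1972), 356--369.
\bibitem{HN} D. Hoy and E. Nikolova, Approximately optimal risk-averse routing policies via adaptive discretization, \emph{Proc. AAAI}, 2015.
\bibitem{HG} Y. Huang and X. Guo, Finite horizon semi-Markov decision processes with application to maintenance systems, \emph{European J. Oper. Res.} 212 (2011), 131--140.
\bibitem{KP} B. Kalyanasundaram and K. Pruhs, Speed is as powerful as clairvoyance, \emph{J. ACM} 47 (2000), 617--643.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{KMST} S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke, B\"uchi objectives in countable MDPs, \emph{Proc. ICALP}, 2019.
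\bibitem{LG} Y. Li and X. Guo, Reach-avoid semi-Markov decision processes with time-varying obstacles, arXiv:2505.02479, 2025.
\bibitem{MBGV} A. Marthe, S. Bounan, A. Garivier and C. Vernade, Efficient risk-sensitive planning via entropic risk measures, arXiv:2502.20423, 2025.
\bibitem{NSK} M. R. Neuh\"au{\ss}er, M. Stoelinga and J.-P. Katoen, Delayed nondeterminism in continuous-time Markov decision processes, \emph{Proc. FoSSaCS}, 2009.
\bibitem{OBPY} S. Omidi, M. Begum, M. Petrik and S. Y. Yoon, Computing optimal non-stationary policies for the probabilistic reach-avoid problems, arXiv:2611.25517, 2026.
\bibitem{WL} C. Wu and Y. Lin, Minimizing risk models in Markov decision processes with policies depending on target values, \emph{J. Math. Anal. Appl.} 231 (1999), 47--67.
\bibitem{XM} H. Xu and S. Mannor, Probabilistic goal Markov decision processes, \emph{Proc. IJCAI}, 2011.
\end{thebibliography}

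\end{document}
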